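\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbbm 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\En}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pb}{\bar\Phi}
\numberwithin{equation}{section}

\title{Curvature spectrum and the worst-case cost of estimating\\ Gaussian rare events with a monotone input}
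\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many model evaluations are needed to estimate a Gaussian probability $p=\Pp(F(U)\geq0)$ of reliability index at most $\beta$, when nothing is assumed about the instantons of the event. The function $F$ increases at least at unit rate in one input. In the other inputs it is $G$-Lipschitz, with Hessian bounded above by a known matrix $A$. We construct an unbiased estimator whose cost is controlled, in every dimension, by an explicit log-determinant over eigenvalues of $A$ that exceed $1/\beta$. For $G^2\geq\beta\|A\|$ we prove a lower bound for all algorithms, even those given derivatives and the instanton. For every $A$, the two bounds on the logarithm of the worst-case cost agree up to constant factors and an additive $\mathcal O(\log(\beta G))$. If $G$ is also at most polynomial in $\beta$, two sharp laws follow, uniformly in dimension. Cost $e^{o(\beta^2)}$ is attainable if and only if the eigenvalues are $o(i^{-1/2})$. For eigenvalues $i^{-a}$ with $a>1/2$, the optimal cost is $\exp\{(1-\frac1{2a}+o(1))\beta^{1/a}\log\beta\}$. We apply the upper bound to elliptic problems with lognormal coefficients and to scalar diffusions, with guarantees that do not depend on the discretization.
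\end{abstract}

\section{Introduction}
Many failure probabilities in science and engineering take the form
\[
p=\Pp(F(U)\geq0),\qquad U\sim\mathcal N(0_{d+1},I_{d+1}),
\]
where one evaluation of $F$ requires the solution of a differential equation. We measure rarity by a number $\beta$ with $p\geq\Pb(\beta)$, where $\Pb$ is the standard normal tail. Plain Monte Carlo needs about $e^{\beta^2/2}$ evaluations. The dimension $d$ usually comes from discretizing a random field, and can be far larger than $\beta^2$.

Geometric methods lower the cost by locating the \emph{instanton}, the point of the event closest to the origin, and measuring the curvature of the boundary there. Suppose the instanton is at distance $\ell$, and the boundary bends toward the origin with curvature matrix $A$. The second-order reliability method (SORM)~\cite{Breitung} gives
\begin{equation}\label{sorm}
p\approx\Pb(\ell)(\det H)^{-1/2},\qquad H=I_d-\ell A .
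\end{equation}
Wang, Katsevich and Tong~\cite{WKT}, and independently Li, Reimann, Schorlepp and Stadler~\cite{LRSS}, turned the same information into an unbiased importance sampler. Its proposal is Gaussian along the boundary and exponential on each side of it. The analysis in~\cite{WKT} is non-asymptotic and bounds the relative error on an event of high probability.

That analysis has two limitations. First, it needs $\ell^2\geq2(d+1)$, and for bounded geometry the error bound carries a factor $\exp(Cd^2/\ell^2)$. The PDE experiment of~\cite{WKT}, by contrast, reaches $d=149$ with $\ell^2=12.5$. Second, it needs a unique nondegenerate instanton and a ``no return'' condition, which excludes competing parts of the event. Conditions of this kind are hard to verify~\cite{LRSS}, and importance sampling can fail badly without them~\cite{GW}. The authors of~\cite{WKT} close by asking for a rigorous method that uses only the dominant curvature directions and applies to infinite-dimensional models.

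We take up the question behind that request: \emph{which curvature directions make a rare event expensive, and how much does each one cost?} We drop all assumptions on instantons and dimension. In their place we assume that $F$ is monotone in one input and satisfies a global one-sided bound $\nabla^2F\preceq A$ in the others. Such a bound can often be read off from the model, as Section~\ref{sec:examples} shows.

\paragraph{Our method and theoretical guarantees.}
Let $\kappa_1\geq\kappa_2\geq\cdots$ be the eigenvalues of $A$. Put $\delta_i=(\beta-1/\kappa_i)_+$, and let $r$ be the largest $i$ with $\delta_i^2\geq i$. Define
\begin{equation}\label{introE}
\En=\max_{0\leq m\leq r}\ \frac12\sum_{i=1}^m\log\Big((\beta\kappa_i-1)\,\frac{\beta\delta_m}{m}\Big).
\end{equation}
Let $Q$ be the number of evaluations that the best algorithm needs, in the worst case, to reach a fixed relative accuracy. If the Lipschitz bound $G$ satisfies $G^2\geq\beta\kappa_1$ and $\En+r\leq c\beta^2$, we prove
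\begin{equation}\label{intromain}
\log Q=\En+\mathcal O\big(r\log(2+\En/r)+\log(\beta G)\big).
\end{equation}
Without the restriction on $\En+r$, the logarithm of $Q$ has order $\min(\En+r,\beta^2)$, up to the same additive term $\log(\beta G)$. All constants are absolute. The upper bound is attained by an unbiased estimator, and it controls the full variance with no localization. The lower bound holds for events that share one known, unique, nondegenerate instanton.

\paragraph{Prior work in our setting.}
High-dimensional Laplace expansions now reach almost to $d\approx\ell^2$, given a single dominating point and many derivatives~\cite{KK}. Subspace methods~\cite{TS,Uribe} adapt a proposal in a few important directions. Subset simulation~\cite{AB} and sequential importance sampling~\cite{PPS} do without instantons. We know of no matching upper and lower bounds in terms of a curvature spectrum for any of these approaches. For convex events, log-concave integration~\cite{LV} has cost polynomial in $d$.

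The closest results concern sampling. He and Zhang~\cite{HZ} show that sampling an $L$-log-smooth density with second moment $M$ to accuracy $\varepsilon$ takes $(LM/d\varepsilon)^{\Theta(d)}$ queries. Their lower bound hides bumps on a plateau, and ours adapts this device to anisotropic boundaries. Their exponent involves the ambient dimension and is determined up to a constant factor. Vence-Nogueira~\cite{VN} shows that sampling an $L$-Lipschitz tilt of a Gaussian has dimension-free cost $\Theta(Le^{L^2/8})$. The tilts that arise here have $L\gtrsim\beta$, so that bound is exponential in $\beta^2$. Koehler, Lee and Risteski~\cite{KLR} treat Ising models by placing a grid on a few outlying eigendirections and running Markov chains in the rest. Our algorithm follows the same broad plan.

We also borrow the exponential relaxation of the event from~\cite{Sinha}, annealed importance sampling from~\cite{Neal}, and the preconditioned Crank--Nicolson (pCN) chain from~\cite{CRSW}. The new elements are the quantity~\eqref{introE}, a partition whose resolution and relaxation rate vary with the distance from the origin, and the estimates that make the two bounds meet.

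\subsection{Theoretical significance}
Formula~\eqref{intromain} gives an operational meaning to the intrinsic dimension of a class of rare events. Directions with $\beta\kappa_i\leq1$ affect the cost only polynomially, however many there are. The remaining directions are those in which $I_d-\beta A$ is negative, so that SORM may break down. They enter the cost through a determinant of the same matrix.

The formula also locates the limit of logarithmic efficiency: uniformly over the class, it is achievable exactly when $\kappa_i=o(i^{-1/2})$. For power-law and geometric spectra, the error in~\eqref{intromain} is of lower order, so we obtain the exact leading constant. Finally, the lower bound puts a price on dropping the no-return condition, which no information at the instanton can replace.

\subsection*{Organization}
Section~\ref{sec:main} gives the setting, the algorithm and the main theorem. Section~\ref{sec:regimes} evaluates the theorem in representative regimes, and Section~\ref{sec:examples} treats two examples. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclude} concludes. The appendix analyzes the annealing subroutine.

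\subsection*{Notation}
We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\gamma(f)=\int f\,d\gamma$, and $\varrho$ for the standard normal density on $\R$. We set $y_\pm=\max(\pm y,0)$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $\mathcal O$, are absolute, except that in Sections~\ref{sec:regimes} and~\ref{sec:examples} asymptotic statements may depend on the fixed spectrum or model. We use the Mills bounds $\varrho(u)/(u+1)\leq\Pb(u)\leq\varrho(u)/u$ for $u>0$.

\section{Main results}\label{sec:main}
\subsection{Set-up}
Write $U=(X,T)\in\R^d\times\R$. Fix $\beta\geq2$, $G\geq1$ and a positive semidefinite matrix $A$, all known to the algorithm. After a rotation, $A=\diag(\kappa_1,\dots,\kappa_d)$ with $\kappa_1\geq\dots\geq\kappa_d\geq0$.

\begin{assumption}\label{ass}
The function $F:\R^d\times\R\to\R$ is continuous, and:
\begin{enumerate}
\item[(i)] $F(x,t+s)\geq F(x,t)+s$ for all $x,t$ and all $s\geq0$;
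\item[(ii)] $F(\cdot,t)$ is $G$-Lipschitz for every $t$;
\item[(iii)] $x\mapsto F(x,t)-\frac12x^\top Ax$ is concave for every $t$;
\item[(iv)] $p=\Pp(F(X,T)\geq0)\geq\Pb(\beta)$.
\end{enumerate}
\end{assumption}
The basic example is an epigraph, $F(x,t)=t-\phi(x)$, with $\|\nabla\phi\|\leq G$ and $\nabla^2\phi\succeq-A$. The event may have corners, many instantons, or a continuum of them. Assumption~\ref{ass} is global, so it neither implies nor follows from the assumptions of~\cite{WKT}.

\begin{definition}[Cost]
$Q=Q(A,G,\beta)$ is the least integer for which some randomized adaptive algorithm, using at most $Q$ values of $F$, returns $\hat p$ with $\Pp(|\hat p/p-1|\leq1/4)\geq3/4$ for every $F$ satisfying Assumption~\ref{ass}.
\end{definition}
The examples $F=t$ and $F=t-\beta$ show that $Q\geq1$.

\begin{definition}[Effective dimension and curvature entropy]
Let $R_i=1/\kappa_i\in(0,\infty]$, $R_{d+1}=\infty$, and $\delta_i=(\beta-R_i)_+$. Let $r$ be the largest $i\geq1$ with $\delta_i^2\geq i$, or $0$ if there is none. Set
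\begin{equation}\label{defE}
\En_m=\frac12\sum_{i=1}^m\log\frac{\beta\delta_i\delta_m}{mR_i},\qquad \En=\max_{0\leq m\leq r}\En_m .
\end{equation}
\end{definition}
This agrees with~\eqref{introE}, since $\delta_i/R_i=\beta\kappa_i-1$ for $i\leq r$. We will use that $r\leq\beta^2$, that $\delta_{r+1}^2<r+1$, and that every logarithm in~\eqref{defE} is nonnegative when $m\leq r$.

\subsection{The estimator}\label{sec:alg}
We relax the indicator of the event to $e^{-\theta F_-}$. For an epigraph this adds an exponential layer below the boundary, as the lower mixture component of~\cite{WKT} does. The rate $\theta$ faces two demands. The relaxed measure is guaranteed to be log-concave in $x$ when $\theta\kappa_i\leq1$ for all $i$. But the layer may be much heavier than $p$ unless $\theta$ is close to $\beta$. We reconcile the two by pinning down the offending coordinates. Far from the origin, part of the rarity is already accounted for, so a smaller $\theta$ and a coarser pinning suffice.

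\paragraph{Cells.}
Let $x'=(x_1,\dots,x_r)$. For $k=0,1,\dots,\lceil\beta\rceil$ define
\begin{equation}\label{params}
s_k=\min(k,\beta),\quad b_k=\sqrt{\beta^2-s_k^2},\quad\theta_k=\min(b_k,R_{r+1}),\quad g_{k,i}=(\theta_k\kappa_i-1)_+ .
\end{equation}
Then $g_{k,i}=0$ if $i>r$ or $k=\lceil\beta\rceil$. Let $\mathcal V$ be a $1$-net of the unit sphere of $\R^r$ with $|\mathcal V|\leq3^r$, and let $\mathcal V=\{0\}$ if $r=0$. Give each $x\in\R^d$ a label $\alpha=(k,v,j)$ as follows:
\begin{itemize}
\item $k=\min(\lfloor\|x'\|/2\rfloor,\lceil\beta\rceil)$;
\item $v$ is the first element of $\mathcal V$ with $v^\top x'\geq\|x'\|/2$;
\item $j_i$ is $\sqrt{g_{k,i}}\,x_i$ rounded toward zero to an integer.
\end{itemize}
Every label lies in the finite set
\[
\Cc=\Big\{(k,v,j):\ j\in\mathbb Z^d,\ \ j_i=0\text{ if }g_{k,i}=0,\ \ \sum_{i:\,g_{k,i}>0}j_i^2/g_{k,i}\leq4(k+1)^2\Big\}.
\]
Let $V_\alpha$ be the set of points with label $\alpha$. For $\alpha\in\Cc$ we abbreviate $g_i=g_{k,i}$ and define the cutoff
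\[
\zeta_\alpha(x)=\exp\Big\{-s_k(s_k-v^\top x')_+-\frac12\sum_{i=1}^r(\sqrt{g_i}\,x_i-j_i)^2\Big\}.
\]
The quadratic part of $\zeta_\alpha$ turns $\gamma$ into $a_\alpha$ times the law of $x_\alpha(Z)$ with $Z\sim\gamma$, where
\[
x_\alpha(z)_i=\frac{\sqrt{g_i}\,j_i}{1+g_i}+\frac{z_i}{\sqrt{1+g_i}},\qquad a_\alpha=\prod_{i=1}^r\frac{e^{-j_i^2/(2+2g_i)}}{\sqrt{1+g_i}}\leq1 .
\]
Set $M=\lceil C_0\beta^2G^2\rceil$ for a large absolute constant $C_0\geq4$. The rest of the cutoff and the relaxation are collected in
\begin{equation}\label{deff}
f_{\alpha,t}(z)=-(1-M^{-1})\theta_kF(x,t)_--s_k(s_k-v^\top x')_+,\qquad x=x_\alpha(z).
\end{equation}

\paragraph{Annealing.}
Given $f\leq0$, let $\mu_j\propto e^{jf/M}\gamma$ and $\sigma^2=1/(30M^2)$. Let $P_j$ be the lazy pCN kernel for $\mu_j$. It holds with probability $1/2$. Otherwise it proposes $z'=(1-\sigma^2)z+\sqrt{1-(1-\sigma^2)^2}\,\xi$ with $\xi\sim\gamma$, and accepts with probability $\min(1,e^{j(f(z')-f(z))/M})$. Draw $Z_0\sim\gamma$, and for $j=1,\dots,M$ obtain $Z_j$ from $Z_{j-1}$ by $3000M^4$ steps of $P_j$. The routine $\textsc{Anneal}(f)$ returns
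\[
W=\exp\Big(\frac1M\sum_{j=0}^{M-1}f(Z_j)\Big),\qquad Z=Z_M .
\]
It uses $\mathcal O(M^5)$ values of $f$. Finally, let $q$ be the probability density on $\R$ proportional to $\varrho(\max(|t|,\beta))$.

\begin{algorithm}[H]
\caption{Estimating $p$ from a curvature bound}\label{alg}
\begin{algorithmic}[1]
\For{each $\alpha\in\Cc$ and each of $N$ repetitions, independently}
\State Draw $T\sim q$, run $(W,Z)=\textsc{Anneal}(f_{\alpha,T})$, and set $X=x_\alpha(Z)$.
\State Record $Y_\alpha=\dfrac{\varrho(T)}{q(T)}\,\dfrac{a_\alpha W}{\zeta_\alpha(X)}\,\1\{X\in V_\alpha,\ F(X,T)\geq0\}$.
\EndFor
\State \Return $\hat p_N$, the sum of all recorded values divided by $N$.
\end{algorithmic}
\end{algorithm}

\subsection{Error guarantee and optimality}
\begin{proposition}[Upper bound]\label{prop:upper}
Let $0<\varepsilon\leq1$. Under Assumption~\ref{ass}, there is an unbiased estimator $\hat p\geq0$ with $\E[(\hat p/p-1)^2]\leq\varepsilon^2$ that uses at most
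\[
C\beta^{15}G^{10}e^{\En+6r}\varepsilon^{-2}
\]
values of $F$. It is Algorithm~\ref{alg} with $N\asymp\beta^4e^r\varepsilon^{-2}$ if $\En\leq\beta^2$, and plain Monte Carlo otherwise.
\end{proposition}

\begin{theorem}[Optimal cost]\label{thm:main}
Suppose $G^2\geq\max(1,\beta\kappa_1)$. For all $d$, $A$ and $\beta\geq2$,
\begin{equation}\label{order}
c\min(\En+r,\beta^2)-C\log\beta\ \leq\ \log Q\ \leq\ C\min(\En+r,\beta^2)+C\log(\beta G).
\end{equation}
If moreover $r\geq1$ and $\En+r\leq c\beta^2$, then
\begin{equation}\label{sharp}
|\log Q-\En|\lesssim r\log(2+\En/r)+\log(\beta G).
\end{equation}
The lower bounds remain valid if each query returns the germ of $F$ at the query point, and hence all its derivatives. They also remain valid if, in addition, the instanton is promised to be unique and nondegenerate and is given to the algorithm.
\end{theorem}

\paragraph*{Interpretation.}
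Let $H_m$ be the leading $m\times m$ block of $I_d-\beta A$. Then
\[
e^{\En_m}=|\det H_m|^{1/2}\,(\beta\delta_m/m)^{m/2}.
\]
Up to a factor $C^m$, the second term is the volume of an $m$-dimensional ball of radius $\sqrt{\beta\delta_m}$. Over a ball of about this size, the curvature bound lets the boundary follow the sphere $\|u\|=\beta$. The curvature that is left over allows dents of volume about $|\det H_m|^{-1/2}$. Thus $e^{\En}$ counts the places where a competing instanton could be hidden.

\section{Interpreting the guarantee in representative regimes}\label{sec:regimes}
Fix an infinite sequence $\kappa_1\geq\kappa_2\geq\dots\geq0$. The quantities $r$ and $\En$ are nondecreasing in $d$ and constant for $d\geq\beta^2$. Hence Theorem~\ref{thm:main} also describes $Q_\infty=\sup_dQ$. Let
\[
n=n(\beta)=\#\{i:R_i<\beta\},\qquad\bar\En=\frac12\sum_{i=1}^n\log\frac{\beta^3\kappa_i}{n}.
\]
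Clearly $r\leq n$. If $n\leq\beta^2/e$, then $m\log(\beta^2/m)$ increases for $m\leq n$, and $\delta_i\leq\beta$ gives
\begin{equation}\label{Ebar}
\En\leq\bar\En=\frac n2\log\frac{\beta^2}n+\frac12\int_0^\beta n(b)\frac{db}b .
\end{equation}

\paragraph*{Fixed curvature, increasing rarity.}
\begin{corollary}\label{cor}
Let $\beta\to\infty$, with $G^2\geq\max(1,\beta\kappa_1)$ and $\log G=\mathcal O(\log\beta)$.
\begin{enumerate}
\item[(a)] $Q_\infty$ is bounded by a polynomial in $\beta$ if and only if finitely many $\kappa_i$ are nonzero.
\item[(b)] $\log Q_\infty=o(\beta^2)$ if and only if $\kappa_i=o(i^{-1/2})$.
\item[(c)] If $\kappa_i\sim\kappa\,i^{-a}$ with $\kappa>0$ and $a>1/2$, then $\log Q_\infty\sim(1-\frac1{2a})(\kappa\beta)^{1/a}\log\beta$.
\item[(d)] If $\kappa_i\asymp e^{-ai}$ with $a>0$, then $\log Q_\infty\sim\frac5{4a}\log^2\beta$.
\end{enumerate}
\end{corollary}
\begin{proof}
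(a) For fixed $m$ with $\kappa_m>0$, we eventually have $m\leq r$ and $\En_m=\frac{3m}2\log\beta+\mathcal O_m(1)$. Now apply~\eqref{order}.

(b) If $\kappa_i=o(i^{-1/2})$, then $n(\beta)=o(\beta^2)$, and~\eqref{Ebar} gives $\En+r=o(\beta^2)$. Otherwise there is $K\geq1$ with $R_i\leq K\sqrt i$ for infinitely many $i$. At $\beta=2K\sqrt i$ we then have $\delta_i^2\geq i$, so $r\geq\beta^2/(4K^2)$. Apply~\eqref{order} in both cases.

(c) Here $n\sim(\kappa\beta)^{1/a}=o(\beta^2)$, and the integral in~\eqref{Ebar} is $\mathcal O(n)$. Hence $\bar\En\sim(1-\frac1{2a})n\log\beta$. Fix $\eta\in(0,1)$ and let $m=n((1-\eta)\beta)$. Then $\delta_m\geq\eta\beta$, so eventually $m\leq r$ and $\En_m\geq\frac m2\log(\eta^2\beta^2/m)$. Letting $\eta\to0$ gives $\En\sim\bar\En$. Since $y\log(2+\En/y)$ increases in $y$, the error in~\eqref{sharp} is $\mathcal O(n\log\log\beta+\log\beta)=o(\En)$.

(d) Here $n=a^{-1}\log\beta+\mathcal O(1)$, so $\bar\En\sim(\frac1a+\frac1{4a})\log^2\beta$. For $m=n(\beta/2)$ we have $\En_m\geq\frac12\sum_{i\leq m}\log(\beta^3\kappa_i/(4m))$, which has the same asymptotics. The error term is bounded as in (c).
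\end{proof}

\paragraph*{Dilation regime.}
Let $\kappa_i\to0$, and let the noise have variance $1/\lambda$. After standardization, $F$ becomes $\sqrt\lambda F(\cdot/\sqrt\lambda)$. This replaces $A$ by $A/\sqrt\lambda$ and keeps $G$ fixed. Take $\beta=b\sqrt\lambda$ with $b$ fixed and $G^2\geq\max(1,b\kappa_1)$, and let $k=\#\{i:b\kappa_i>1\}$. For large $\lambda$ we have $r=k$ and $\En=\frac k2\log\lambda+\mathcal O(1)$. Therefore, with an absolute constant $C$,
\[
\lambda^{k/2-C}\leq Q_\infty\leq\lambda^{k/2+C}\qquad\text{for all large }\lambda .
\]
Up to a fixed power of $\lambda$, each direction with $b\kappa_i>1$ costs a factor $\sqrt\lambda$.

\paragraph*{Events with no monotone input.}
The upper bound uses monotonicity only to limit the sensitivity of $p$ to the threshold. One can assume such a limit directly.
\begin{proposition}\label{prop:nomono}
Let $F=F(x)$ satisfy parts (ii)--(iv) of Assumption~\ref{ass}, and suppose $\E e^{-(\beta-1)F(X)_-}\leq Kp$ for a known $K$. If $n\leq\beta^2$ and $\bar\En\leq\beta^2$, then for $0<\varepsilon\leq1$ there is an unbiased estimator with relative variance at most $\varepsilon^2$ that uses at most $CK\beta^{12}G^{10}e^{\bar\En+5n}\varepsilon^{-2}$ values of $F$.
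\end{proposition}
The hypothesis holds with $K=\beta$ if $\Pp(F\geq-s)\leq pe^{(\beta-2)s}$ for all $s\geq0$. The upper bounds in Corollary~\ref{cor} then persist. The proof is at the end of Section~\ref{sec:upper}.

\section{Theory in examples}\label{sec:examples}
\subsection{Diffusion in a lognormal medium}
Let $Z\sim\mathcal N(\mu,\Sigma)$ in $\R^{d+1}$, with $\Sigma\succ0$. For a nonempty set $\Omega\subset[0,\infty)^{d+1}$, consider
\begin{equation}\label{defJ}
J(Z)=\inf_{\omega\in\Omega}\sum_j\omega_je^{-Z_j},\qquad\text{with }J(0)>0 .
\end{equation}
Suppose a diffusion coefficient equals $e^{Z_j}$ on the $j$th cell of a mesh, in any space dimension. By the complementary energy principle, the compliance and the effective resistance have the form~\eqref{defJ}. Here $\omega_j$ is the squared $L^2$ norm on cell $j$ of an admissible flux. By the Dirichlet principle, the effective conductance has this form with $-Z$ in place of $Z$.

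\begin{proposition}\label{prop:logn}
Let $c_\Sigma^2=\mathbf1^\top\Sigma^{-1}\mathbf1$ and $\sigma_0^2=\max_j\Var(Z_j)$. Let $\sigma_k^2$ be the largest conditional variance of a coordinate $Z_j$, given $k$ chosen linear functionals of $Z$. Suppose $z>0$, $\Pp(J\geq z)\geq\Pb(\beta)$ and $2c_\Sigma\sigma_k^2\leq1/\beta$. Then $\Pp(J\geq z)$ has an unbiased estimator with relative variance at most $\varepsilon^2\leq1$ that uses at most
\[
C\beta^{15}(c_\Sigma\sigma_0)^{10}\big[C\beta^3(1+c_\Sigma\sigma_0^2)\big]^{k/2}\varepsilon^{-2}
\]
values of $J$.
\end{proposition}
\begin{proof}
Write $Z_j=\mu_j-a_j^\top U$, where $a_j$ is the $j$th column of $\Sigma^{1/2}$. The unit vector $\mathbf n=\Sigma^{-1/2}\mathbf1/c_\Sigma$ satisfies $a_j^\top\mathbf n=1/c_\Sigma$ for all $j$. In particular $c_\Sigma\sigma_0\geq1$. The function $F=c_\Sigma\log(J/z)$ satisfies $F(u+s\mathbf n)=F(u)+s$.

Now $F$ is an infimum of log-sum-exp functions, each of which is $c_\Sigma\sigma_0$-Lipschitz. The second derivative of such a function in a direction $y$ is $c_\Sigma$ times the variance of $a_j^\top y$ under a probability distribution on $j$. Let $\Pi$ be the orthogonal projection onto the span of the chosen functionals, in the coordinates $U$. Then $\|(I-\Pi)a_j\|\leq\sigma_k$, so the second derivative is at most
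\[
c_\Sigma\max_j(a_j^\top y)^2\leq2c_\Sigma\big(\sigma_0^2\|\Pi y\|^2+\sigma_k^2\|y\|^2\big).
\]
Lipschitz bounds and concavity survive infima. So Assumption~\ref{ass} holds with $t=\mathbf n^\top u$, with $G=c_\Sigma\sigma_0$, and with $A$ the compression of $2c_\Sigma(\sigma_0^2\Pi+\sigma_k^2I)$ to $\mathbf n^\perp$. At most $k$ eigenvalues of $A$ exceed $1/\beta$, and $\kappa_1\leq4c_\Sigma\sigma_0^2$. Thus $r\leq k$ and $\En\leq\frac k2\log(\beta^3(1+\kappa_1))$. Apply Proposition~\ref{prop:upper}.
\end{proof}

Let $Z$ consist of point values of a fixed Mat\'ern field of smoothness $\nu$ on $[0,1]^D$. Then $c_\Sigma$ is at most the Cameron--Martin norm of the constant function $1$, which is finite. Conditioning on a regular grid of $k$ points gives $\sigma_k^2\lesssim k^{-2\nu/D}$~\cite{WS}; these points can be appended to $Z$ with weights $\omega_j=0$. Hence, on every mesh and for every threshold with $p\geq\Pb(\beta)$, the cost is at most
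\[
\exp\big(\mathcal O(\beta^{D/(2\nu)}\log\beta)\big)\,\varepsilon^{-2}.
\]
The exponent is $o(\beta^2)$ whenever $\nu>D/4$.

The diffusion problem of~\cite{TS,WKT} has response $\int_0^1(1-y)e^{-Z(y)}dy$ and exponential covariance, so $D=1$ and $\nu=1/2$. With the field sampled on the mesh, in place of a truncated Karhunen--Lo\`eve expansion, the bound is $\exp(\mathcal O(\beta\log\beta))\varepsilon^{-2}$.

\subsection{A scalar diffusion process}
Let $h=1/(d+1)$, and consider the Euler scheme $S_{j+1}=S_j+hb(S_j)+\sqrt h\,U_{j+1}$ with $S_0$ fixed. Assume $|b'|,|b''|\leq K$ and $hK\leq1/2$, and set $F=e^{2K}(S_{d+1}-z)$. Every partial derivative of $S_{d+1}$ lies between $\sqrt he^{-2K}$ and $\sqrt he^{K}$. This gives part (i) of Assumption~\ref{ass} along the unit vector $\sqrt h\,\mathbf1$, and part (ii) with $G=e^{3K}$.

For a direction $y$, let $B_j=\sqrt h\sum_{i\leq j}y_i$. The first and second variations satisfy
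\[
S_j'=B_j+h\sum_{i<j}b'(S_i)S_i',\qquad S_{j+1}''=(1+hb'(S_j))S_j''+hb''(S_j)(S_j')^2 .
\]
Gronwall's inequality gives $|S_{d+1}''|\leq C_Kh\sum_jB_j^2$. The $i$th eigenvalue of the form $h\sum_jB_j^2$ is $\frac{h^2}4\sin^{-2}\big(\frac{(2i-1)\pi}{4d+6}\big)\lesssim i^{-2}$. So part (iii) holds with $\kappa_i\leq C_K'i^{-2}$. By~\eqref{Ebar} and Proposition~\ref{prop:upper}, any probability $\Pp(S_{d+1}\geq z)\geq\Pb(\beta)$ can be estimated with $\exp(\mathcal O(\sqrt\beta\log\beta))\varepsilon^{-2}$ simulated paths, uniformly in the step size.

\section{Proof of the upper bounds}\label{sec:upper}
We need three facts: a second-moment bound for annealing, a count of the cells, and a bound on the relaxed mass of each cell. The first is proved in Appendix~\ref{app}.

\begin{lemma}[Annealing]\label{lma:anneal}
Let $M\geq2$ be an integer. Let $f\leq0$ be $\sqrt M$-Lipschitz, with $f(z)-\frac12(1-M^{-1})\|z\|^2$ concave. Then $(W,Z)=\textsc{Anneal}(f)$ satisfies, for every measurable $\psi:\R^d\to[0,1]$,
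\[
\E[W\psi(Z)]=\gamma(e^f\psi),\qquad\E[W^2\psi(Z)]\leq e\,\gamma(e^f)\gamma(e^f\psi)+e^{-M/2}.
\]
\end{lemma}

The function $f_{\alpha,t}$ meets these hypotheses. The map $x_\alpha$ is a contraction, so the Lipschitz constant is at most $\beta G+\beta\leq\sqrt M$. The function $-F_--\frac12x^\top Ax$ is a minimum of two concave functions, and the last term of~\eqref{deff} is concave. Finally, $\theta_k\kappa_i/(1+g_{k,i})\leq1$ for every $i$.

\begin{lemma}[Number of cells]\label{lma:count}
$|\Cc|\leq(\beta+2)\,66^r\,e^{\En}$.
\end{lemma}
\begin{proof}
There are at most $(\beta+2)3^r$ pairs $(k,v)$. Fix $k$, and let $m\leq r$ be the number of positive $g_i=g_{k,i}$. If $m=0$, then $j=0$ is the only choice. Otherwise $b_k\geq\theta_k>R_m$. This forces $s_k=k$ and
\[
k^2=\beta^2-b_k^2\leq\beta^2-R_m^2\leq2\beta\delta_m .
\]
Since $\beta\delta_m\geq2$, we get $\rho^2:=4(k+1)^2\leq8k^2+8\leq20\beta\delta_m$. The number of integer points with $\sum_{i\leq m}j_i^2/g_i\leq\rho^2$ is at most
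\begin{equation}\label{lattice}
e^{m/2}\prod_{i=1}^m\sum_{l\in\mathbb Z}e^{-ml^2/(2g_i\rho^2)}\leq e^{m/2}\prod_{i=1}^m\Big(1+\sqrt{2\pi g_i\rho^2/m}\Big).
\end{equation}
We have $g_i\leq\delta_i/R_i$ and $\beta\delta_i\delta_m/(mR_i)\geq1$. So the right side is at most $[\sqrt e(1+\sqrt{40\pi})]^me^{\En_m}\leq22^re^{\En}$.
\end{proof}

The next lemma explains the choice of $\theta_k$. A cell at distance $s_k$ has Gaussian mass at most $e^{-s_k^2/2}$, so the rarity that remains within it is only $b_k$.

\begin{lemma}[Relaxed mass]\label{lma:mass}
Let $\theta=(1-M^{-1})\theta_k$ and $I_\alpha(t)=\int\zeta_\alpha(x)e^{-\theta F(x,t)_-}\gamma(dx)$. For all $\alpha\in\Cc$ and $t\in\R$,
\[
\varrho(\min(|t|,\beta))\,I_\alpha(t)\lesssim\beta^3e^{r/2}p .
\]
\end{lemma}
\begin{proof}
Write $s=s_k$ and $b=b_k$. Since $\zeta_\alpha(x)\leq e^{s(v^\top x'-s)}$ and $\varrho(\beta)\leq2\beta p$,
\begin{equation}\label{cellmass}
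I_\alpha(t)\leq\gamma(\zeta_\alpha)\leq e^{-s^2/2}=\frac{\varrho(\beta)}{\varrho(b)}\leq\frac{2\beta p}{\varrho(b)}.
\end{equation}
This proves the lemma when $|t|\geq b$. Suppose now that $|t|<b$, so that $\theta>0$.

If $F(x,u)\geq0$, then $F(x,u')\geq0$ for all $u'\geq u$. Hence $\gamma\{F(\cdot,u)\geq0\}\leq p/\Pb(u)$, which is at most $2\beta p/\varrho(u)$ for $|u|\leq\beta$. Part (i) of Assumption~\ref{ass} also gives
\[
e^{-\theta F(x,t)_-}=\int_t^\infty\theta e^{-\theta(u-t)}\1\{F(x,t)\geq t-u\}\,du\leq\int_t^\infty\theta e^{-\theta(u-t)}\1\{F(x,u)\geq0\}\,du .
\]
Integrate against $\zeta_\alpha\,d\gamma$, using $\zeta_\alpha\leq1$ for $u\leq b$ and~\eqref{cellmass} for $u>b$. We obtain
\[
I_\alpha(t)\leq2\beta p\Big[\int_t^b\frac{\theta e^{-\theta(u-t)}}{\varrho(u)}\,du+\frac{e^{-\theta(b-t)}}{\varrho(b)}\Big].
\]
For $t\leq u\leq b$,
\[
\frac{\varrho(t)e^{-\theta(u-t)}}{\varrho(u)}=e^{[(u-\theta)^2-(t-\theta)^2]/2}\leq e^{(u-\theta)_+^2/2}\leq e^{(b-\theta)^2/2}.
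\]
Therefore $\varrho(t)I_\alpha(t)\leq2\beta p(2\beta^2+1)e^{(b-\theta)^2/2}$. Finally, $0\leq b-\theta\leq\delta_{r+1}+1/\beta$. Since $\delta_{r+1}\leq\beta$ and $\delta_{r+1}^2<r+1$, we have $(b-\theta)^2\leq r+4$.
\end{proof}

\paragraph{Completing the proof of Proposition~\ref{prop:upper}.}
Plain Monte Carlo needs $\mathcal O(\beta e^{\beta^2/2}\varepsilon^{-2})$ values, which settles the case $\En>\beta^2$. Assume $\En\leq\beta^2$. Let
\[
p_\alpha(t)=\gamma\{x\in V_\alpha:F(x,t)\geq0\},\qquad p_\alpha=\int p_\alpha(t)\varrho(t)\,dt,
\]
so that $\sum_\alpha p_\alpha=p$. On $V_\alpha$ we have $v^\top x'\geq s_k$ and $|\sqrt{g_i}x_i-j_i|<1$. Hence on $V_\alpha$ the cutoff $\zeta_\alpha$ equals its quadratic part and is at least $e^{-r/2}$. With $x=x_\alpha(z)$, the function
\[
\psi(z)=e^{-r/2}\,\1\{x\in V_\alpha,\ F(x,t)\geq0\}/\zeta_\alpha(x)
\]
therefore takes values in $[0,1]$, and $f=f_{\alpha,t}$ vanishes wherever $\psi>0$. It follows that
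\[
a_\alpha\gamma(e^f\psi)=e^{-r/2}p_\alpha(t),\qquad a_\alpha\gamma(e^f)=I_\alpha(t).
\]
Given $T=t$, we have $Y_\alpha=(\varrho(t)/q(t))\,e^{r/2}a_\alpha W\psi(Z)$. Lemma~\ref{lma:anneal} shows that $\E Y_\alpha=p_\alpha$, so $\hat p_N$ is unbiased. Using $\psi^2\leq\psi$, it also gives
\begin{equation}\label{second}
\E[Y_\alpha^2\mid T=t]\leq\frac{\varrho(t)^2}{q(t)^2}\Big[e^{1+r/2}I_\alpha(t)p_\alpha(t)+e^{r-M/2}\Big].
\end{equation}
The normalizing constant of $q$ is $2\beta\varrho(\beta)+2\Pb(\beta)\leq3\beta\varrho(\beta)$. Thus $\varrho(t)/q(t)\leq3\beta\varrho(\min(|t|,\beta))$. We integrate~\eqref{second} against $q$, apply Lemma~\ref{lma:mass} and sum over $\alpha$:
\[
N\,\Var(\hat p_N)\leq\sum_\alpha\E Y_\alpha^2\lesssim\beta^4e^rp^2+\beta|\Cc|e^{r-M/2}.
\]
Each of $r$, $\log|\Cc|$ and $\log(1/p)$ is $\mathcal O(\beta^2)$. So the last term is at most $p^2$ when $C_0$ is large, and $N\asymp\beta^4e^r\varepsilon^{-2}$ suffices. The number of evaluations is $\mathcal O(N|\Cc|M^5)$. Lemma~\ref{lma:count} and $66e<e^6$ finish the proof.\qed

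\medskip
Take $\varepsilon=1/8$ and apply Chebyshev's inequality. Together with the Monte Carlo bound, this proves the upper bounds in Theorem~\ref{thm:main}.

\paragraph{Proof of Proposition~\ref{prop:nomono}.}
Use the same construction with $n$ in place of $r$, and omit $T$ and the factor $\varrho/q$. Set $\theta_k=\beta$ for $k<\lceil\beta\rceil$ and $\theta_k=0$ for $k=\lceil\beta\rceil$. Again $g_{k,i}=0$ for $i>n$, and Lemma~\ref{lma:anneal} applies.

For $k<\lceil\beta\rceil$ we have $(1-M^{-1})\theta_k\geq\beta-1$, so $I_\alpha\leq Kp$. For the last value of $k$ we have $I_\alpha\leq e^{-\beta^2/2}\lesssim\beta p$. The bound~\eqref{lattice}, with $m=n$, $\rho\leq3\beta$ and $g_i\leq\beta\kappa_i$, gives $|\Cc|\leq(\beta+2)45^ne^{\bar\En}$. As in~\eqref{second}, $N\asymp K\beta e^{n/2}\varepsilon^{-2}$ repetitions suffice. The claim follows because $45\sqrt e<e^5$.\qed

\section{Proof of the lower bounds}\label{sec:lower}
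We let the boundary follow the sphere of radius $\beta$ over a ball, and then press small dents into it. One dent is known and contains the instanton. The algorithm must decide whether there are others.

\begin{lemma}[Hidden dents]\label{lma:dents}
There is an absolute constant $K_1$ with the following property. Suppose $G^2\geq\beta\kappa_1$, $1\leq l\leq r$ and $1\leq\Delta\leq\delta_l^2/K_1$. Then, also in the stronger query model of Theorem~\ref{thm:main},
\[
\log Q\geq\min\{\mathcal L_l(\Delta),\ \Delta-5l-\log\beta\}-C,\qquad\mathcal L_l(\Delta):=\frac12\sum_{i=1}^l\log\frac{\beta\delta_i\delta_l}{K_1\Delta R_i}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the minimum in the statement. We may assume $\Lambda\geq0$. Our events depend only on $t$ and on the first $l$ coordinates of $x$, so we take $x\in\R^l$.

\emph{Construction.} Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\leq1/2$ and supported in $\|y\|<1$. Define
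\[
\chi_0(y)=(\Delta+1-\|y\|^2)\chi(y),\qquad\chi_1(y)=\Delta\chi(y).
\]
Both take values in $[0,2\Delta]$. Their gradients and Hessians have norm at most $K_0\Delta$, for an absolute $K_0\geq1$. Put
\[
K_1=1024K_0,\qquad s^2=\frac{\beta\delta_l}{16},\qquad h=\sqrt{\beta^2-s^2},\qquad\underline w_i^2=\frac{4K_0\Delta R_i}{\delta_i}.
\]
Then $s^2/(16\underline w_i^2)=\beta\delta_i\delta_l/(K_1\Delta R_i)\geq1$. We can therefore choose $w_i\in[\underline w_i,s/4]$ with $\prod_i(s/4w_i)=e^\Lambda$. Let $\Gamma=\diag(w_1,\dots,w_l)$.

Take a maximal set of points $z_0,z_1,\dots$ in the ball of radius $s/2$ with $\|\Gamma^{-1}(z_i-z_j)\|\geq2$ for $i\neq j$. By comparing volumes, it has at least $e^\Lambda$ elements. The ellipsoids $E_j=\{\|\Gamma^{-1}(x-z_j)\|<1\}$ are disjoint and lie in the ball of radius $3s/4$. For a set $J$ of nonzero indices, define
\begin{gather*}
B_J(x)=\chi_0(\Gamma^{-1}(x-z_0))+\sum_{j\in J}\chi_1(\Gamma^{-1}(x-z_j)),\\
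\phi_J(x)=\begin{cases}\sqrt{\beta^2-\|x\|^2-2B_J(x)},&\|x\|\leq s,\\ (\beta^2-s\|x\|)/h,&\|x\|>s,\end{cases}\qquad F_J(x,t)=t-\phi_J(x).
\end{gather*}

\emph{Assumption~\ref{ass} holds.} Part (i) is clear, and (iv) follows from $\phi_J\leq\beta$. The function $\phi=\phi_J$ has Lipschitz gradient and is smooth off the sphere $\|x\|=s$. Let $\xi=\delta_l/\beta\leq1$. For $\|x\|\leq s$ we have $\phi^2\geq\beta^2-s^2-4\Delta\geq\beta^2(1-\xi/8)$. Hence $1/\phi\leq(1+\xi/8)/\beta$ and $1/\phi^3\leq3/(2\beta^3)$. With $V=\|x\|^2/2+B_J$,
\begin{align*}
-\nabla^2\phi=\frac{\nabla^2V}\phi+\frac{\nabla V\nabla V^\top}{\phi^3}
&\preceq\frac{I+K_0\Delta\Gamma^{-2}}\phi+\frac{2s^2I+2K_0^2\Delta^2\Gamma^{-2}}{\phi^3}\\
&\preceq\frac{1+\xi/2}\beta I+\frac{2K_0\Delta}\beta\Gamma^{-2},
\end{align*}
where the last step uses $K_0\Delta\leq\beta^2/1024$. For $\|x\|>s$ we have $-\nabla^2\phi\preceq I/h$, which obeys the same bound. Now $\kappa_i-1/\beta=\delta_i/(\beta R_i)$. Each of $\xi/(2\beta)$ and $2K_0\Delta/(\beta w_i^2)$ is at most half of this quantity, which proves (iii). For (ii), recall that $\beta\kappa_1>1$. Then
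\[
\|\nabla\phi\|\leq\frac9{8\beta}\Big(s+\frac{K_0\Delta}{\underline w_1}\Big)\leq\frac98\Big(\frac14+\frac{\sqrt{\beta\kappa_1}}{64}\Big)\leq G .
\]

\emph{The instanton.} The squared norm of the boundary point $(x,\phi_J(x))$ equals $\beta^2-2B_J(x)$ for $\|x\|\leq s$. It is at least $\beta^2$ for $\|x\|>s$, by Cauchy--Schwarz applied to $s\|x\|+h\phi_J=\beta^2$. The omitted coordinates only add their squared norm. The function $B_J$ has a unique maximum, at $z_0$, and this maximum is nondegenerate. So all the events share one unique nondegenerate instanton, and all the $F_J$ agree near it.

\emph{The probabilities.} The probability of the event is $p_J=\E\Pb(\phi_J(X))$. Let $u=(2\pi)^{-l/2}e^{-\beta^2/2}$, and let $v_l$ be the volume of the unit ball. By the Mills bounds, the integrand of $p_J$ with respect to Lebesgue measure is $\asymp ue^{B_J(x)}/\beta$ for $\|x\|\leq s$. So every dented ellipsoid contributes an amount $\asymp I_*$, where
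\[
I_*=\frac u\beta\det\Gamma\int_{\|y\|<1}e^{\Delta\chi(y)}dy\geq\frac u\beta e^\Delta v_l\prod_{i=1}^l\frac{w_i}2 .
\]
Off the dents, use $\Pb(\phi)\leq e^{-\phi^2/2}$ for $\|x\|\leq s$, and $\Pb(\phi)\leq e^{h^2/2-h\phi}$ for $\|x\|>s$. In both cases the integrand is at most $ue^{-(\|x\|-s)_+^2/2}$. Let $\rho\geq0$ be random with $\Pp(\rho>y)=e^{-y^2/2}$. Then $\E\rho^l\leq(\E\rho^{2l})^{1/2}=(2^ll!)^{1/2}\leq(2\sqrt l)^l$. By Minkowski's inequality and $s^2\geq l/16$, the contribution from outside the dents is at most
\[
uv_l\,\E(s+\rho)^l\leq uv_l(9s)^l\leq\beta\,72^le^{\Lambda-\Delta}I_*\leq I_* .
\]
Thus $p_\emptyset\lesssim I_*$ and $p_J\gtrsim|J|I_*$. Choose an absolute integer $n_0$ such that $p_J\geq2p_\emptyset$ whenever $|J|=n_0$.

\emph{Counting queries.} There are $N_*=\lfloor(e^\Lambda-1)/n_0\rfloor$ disjoint index sets $J$ of size $n_0$. If $N_*=0$, the claim follows from $Q\geq1$. Otherwise, run an algorithm with $Q$ queries on $F_\emptyset$. For one of these sets $J$, the probability that some query lies over $\bigcup_{j\in J}E_j$ is at most $Q/N_*$. At all other points $F_J$ and $F_\emptyset$ have the same germ. So the laws of the two outputs differ by at most $Q/N_*$ in total variation. The intervals of acceptable outputs for $F_J$ and $F_\emptyset$ are disjoint, so this distance is at least $1/2$. Hence $Q\geq N_*/2\gtrsim e^\Lambda$.
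\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:main}.}
We may assume $r\geq1$ and $\beta^2\geq4K_1$, since otherwise the lower bounds are trivial. We apply Lemma~\ref{lma:dents} twice.

First take $\Delta=r/(e^2K_1)$ and $l=\lfloor\Delta/6\rfloor$. Since $\delta_l^2\geq\delta_r^2\geq r$, the lemma applies when $l\geq1$, and we have $\mathcal L_l(\Delta)\geq l$ and $\Delta-5l\geq l$. If $l=0$, then $r$ is bounded. In either case,
\begin{equation}\label{lb1}
\log Q\geq cr-C\log\beta .
\end{equation}

Next choose $m\geq1$ with $\En_m=\En$. Set $\Delta=\min\{\En+5r,\ \beta^2/(4K_1)\}$, and let $l$ be the number of $i\leq m$ with $\delta_i^2\geq K_1\Delta$. For $l<i\leq m$ we have $\delta_i<\beta/2$, so $R_i>\beta/2$ and $\beta\delta_i\delta_m/R_i\leq2\delta_i^2<2K_1\Delta$. These indices contribute negative terms to the sum below. Also $\delta_l\geq\delta_m$ if $l\geq1$. With the convention $\mathcal L_0=0$, it follows that
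\[
\mathcal L_l(\Delta)\geq\frac12\sum_{i=1}^m\log\frac{\beta\delta_i\delta_m}{2K_1\Delta R_i}=\En-\frac m2\log\frac{2K_1\Delta}m\geq\En-\frac r2\log\frac{2K_1(\En+5r)}r .
\]
The last step uses that $y\log(a/y)$ increases for $y\leq a/e$. Lemma~\ref{lma:dents}, or $Q\geq1$ when $l=0$, now gives
\begin{equation}\label{lb2}
\log Q\geq\min\Big\{\En-Cr\log(2+\En/r),\ \frac{\beta^2}{4K_1}-5r\Big\}-C\log\beta .
\end{equation}
If $\En+r\leq\beta^2/(20K_1)$, the first entry is the smaller one, and this proves~\eqref{sharp}. In general, the first entry is at least $\En/2-Cr$. So~\eqref{lb2} gives $\log Q\geq c\min(\En,\beta^2)-Cr-C\log\beta$. Adding a large multiple of~\eqref{lb1} proves~\eqref{order}.\qed

\section{Conclusion and discussions}\label{sec:conclude}
For Gaussian rare events with a monotone input and a known curvature bound, the worst-case cost is governed by the eigenvalues above $1/\beta$, through the quantities $r$ and $\En$. No assumption on instantons or on the ambient dimension is needed.

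Several questions remain. When $\En+r$ is of order $\beta^2$, or $\En=\mathcal O(r)$, we determine the exponent only up to a constant factor. The lower bound concerns the whole class, and particular models such as those of Section~\ref{sec:examples} may be easier. The algorithm needs the eigenvectors of $A$ as well as its eigenvalues. Finally, the polynomial factor in Proposition~\ref{prop:upper} is large and has not been optimized, and we report no experiments. A practical version might use the sampler of~\cite{WKT} near known instantons and reserve annealing for the remaining cells.

\appendix
\section{Proof of Lemma~\ref{lma:anneal}}\label{app}
We use two standard facts~\cite{BGL}. If $g$ is $L$-Lipschitz, then $\gamma(e^{g})\leq e^{\gamma(g)+L^2/2}$. If $\mu\propto e^{-V}$ with $V-\eta\|z\|^2/2$ convex, then $\Var_\mu(u)\leq\eta^{-1}\mu(\|\nabla u\|^2)$.

We first prove a mixing bound for bounded functions. The proof compares pCN with a Gaussian two-block Gibbs sampler, whose contraction is known~\cite{CCSW} and is rederived below. Comparisons with an additive defect of this kind are developed in~\cite{ALPW}.

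\begin{lemma}\label{lma:mix}
Under the hypotheses of Lemma~\ref{lma:anneal}, for $1\leq j\leq M$ and bounded $u$,
\[
\big\|P_j^{3000M^4}u-\mu_j(u)\big\|_{L^2(\mu_j)}\leq e^{-4M}\|u\|_\infty .
\]
\end{lemma}
\begin{proof}
Write $g=jf/M$, $\mu=\mu_j$, $P=P_j$ and $\rho=\sqrt{1-\sigma^2}$. The measure $\mu$ satisfies the Poincar\'e inequality with $\eta=1/M$. Let $Y,\xi,\xi'$ be independent with law $\gamma$, and set $Z=\rho Y+\sigma\xi$ and $Z'=\rho Y+\sigma\xi'$. The Dirichlet form of $P$ is
\[
\mathcal D(u)=\frac1{4\gamma(e^g)}\E\big[(u(Z)-u(Z'))^2e^{\min(g(Z),g(Z'))}\big].
\]
Let $\tilde\E$ and $\widetilde\Var$ refer to the law of $(Y,Z)$ reweighted by $e^{g(Z)}/\gamma(e^g)$. Under this law, $Z\sim\mu$ and $Y\mid Z\sim\mathcal N(\rho Z,\sigma^2I_d)$.

\emph{The Gibbs sampler.} For bounded $k$, let $\bar k(z)=\E k(\rho z+\sigma\xi)$. Then $\nabla\bar k(z)=(\rho/\sigma)\E[(k(\rho z+\sigma\xi)-\bar k(z))\xi]$, so $\|\nabla\bar k(z)\|^2\leq\sigma^{-2}\widetilde\Var(k(Y)\mid Z=z)$. The Poincar\'e inequality gives
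\[
\eta\sigma^2\Var_\mu(\bar k)\leq\widetilde\Var(k(Y))-\Var_\mu(\bar k).
\]
Thus $k\mapsto\bar k$ has squared norm at most $(1+\eta\sigma^2)^{-1}$ on centered $L^2$ functions. The same holds for its adjoint $u\mapsto\tilde\E[u(Z)\mid Y]$. With $m(Y)=\E[e^{g(Z)}\mid Y]$, it follows that
\begin{equation}\label{gibbs}
\frac{\eta\sigma^2}2\Var_\mu(u)\leq\tilde\E\,\widetilde\Var(u(Z)\mid Y)=\frac1{2\gamma(e^g)}\E\Big[(u(Z)-u(Z'))^2\frac{e^{g(Z)+g(Z')}}{m(Y)}\Big].
\end{equation}

\emph{Comparison.} Let $\bar g=\E[g(Z)\mid Y]$, so that $m(Y)\geq e^{\bar g}$. The part of the right side of~\eqref{gibbs} on which $\max(g(Z),g(Z'))\leq\bar g+1$ is at most $2e\mathcal D(u)$. By symmetry, the remaining part is at most
\[
\frac{4\|u\|_\infty^2}{\gamma(e^g)}\,\E\big[e^{\bar g}e^{S}\1\{S>1\}\big],\qquad S=g(Z)-\bar g .
\]
Given $Y$, the variable $S$ is a centered $(30M)^{-1/2}$-Lipschitz function of $\xi$. Hence
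\[
\E[e^S\1\{S>1\}\mid Y]\leq e^{1-30M}\E[e^{30MS}\mid Y]\leq e^{1-15M}.
\]
Since $\E e^{\bar g}\leq\gamma(e^g)$, we conclude that
\[
\mathcal D(u)\geq\frac{\Var_\mu(u)}{330M^3}-2e^{-15M}\|u\|_\infty^2 .
\]

\emph{Iteration.} The kernel $P$ is lazy and reversible, so $\Var_\mu(Pu)\leq\Var_\mu(u)-\mathcal D(u)$. Also $\|Pu\|_\infty\leq\|u\|_\infty$. After $3000M^4$ steps, the variance is therefore at most $(e^{-9M}+660M^3e^{-15M})\|u\|_\infty^2\leq e^{-8M}\|u\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:anneal}]
Since $P_j$ preserves $\mu_j$, induction on $j$ gives
\[
\E\Big[\psi(Z_j)\prod_{i<j}e^{f(Z_i)/M}\Big]=\gamma(e^{jf/M}\psi).
\]
The case $j=M$ is the first claim.

If $\gamma(f)<-M$, then $W\leq1$ gives $\E W^2\leq\gamma(e^f)\leq e^{-M/2}$, and the second claim follows. So assume $\gamma(f)\geq-M$. The function $L(b)=\log\gamma(e^{bf})$ is convex and nonincreasing, with $L'(0)\geq-M$. Hence $w_j=d\mu_{j+1}/d\mu_j\leq e$. The numbers $\nu_j=\mu_j(w_j^2)\geq1$ satisfy
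\[
\sum_{j=0}^{M-1}\log\nu_j=\sum_{j=0}^{M-1}\Big[L\big(\tfrac{j+2}M\big)-2L\big(\tfrac{j+1}M\big)+L\big(\tfrac jM\big)\Big]\leq-L\big(\tfrac1M\big)\leq1 .
\]

Let $h_j$ be the density with respect to $\mu_j$ of the measure $\psi\mapsto\E[\psi(Z_j)\prod_{i<j}w_i(Z_i)^2]$, and let $c_j=\mu_j(h_j)$. Then $h_0=1$, and reversibility gives $h_{j+1}=P_{j+1}^{3000M^4}(w_jh_j)$. So $0\leq h_j\leq e^j$, and Lemma~\ref{lma:mix} gives $\|h_j-c_j\|_{L^1(\mu_j)}\leq e^{j-4M}$. Consequently,
\[
c_{j+1}=\mu_j(w_j^2h_j)\leq\nu_jc_j+e^{j+2-4M},
\]
and therefore $c_M\leq e+e^{3-3M}$. Finally, $W=\gamma(e^f)\prod_{j<M}w_j(Z_j)$ and $\gamma(e^f)\leq1$. Thus
\[
\E[W^2\psi(Z)]=\gamma(e^f)^2\mu_M(h_M\psi)\leq e\,\gamma(e^f)\gamma(e^f\psi)+e^{3-3M}+e^{-3M}.
\]
For $M\geq2$, the last two terms sum to at most $e^{-M/2}$.
\end{proof}

\end{document}
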